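# The Number of Tree Patterns Needed to Approximate the Most Fitting Hypotheses in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A most fitting hypothesis for a set $S$ of trees is a union of at most $k$ tree pattern languages that contains $S$ and has the fewest elements of size up to $\ell$. Ng and Shinohara showed that for a suitable $\ell$ such a hypothesis is also minimal under inclusion, and asked whether it can be found efficiently. We show that unless P = NP it cannot, even for $k=2$, and we determine how many patterns an efficient learner needs in order to approximate it. Let $s$ be the largest size of an example and $N_\ell$ the number of all trees of size up to $\ell\ge s$. For every fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish samples that $k$ patterns cover with at most $N_\ell^{\varepsilon}$ trees from samples for which even $s^{\delta(k-1)}$ patterns need $N_\ell^{1-\varepsilon}$ trees. Here $\delta>0$ is an absolute constant. On the other hand, a cover by $O(s^{k-1}\log|S|)$ patterns, each with no more trees than the optimum, can be found in polynomial time. The threshold is therefore $s^{\Theta(k)}$ patterns. The proof also shows that, unless NP = RP, $k$-term DNF on $m$ variables is not learnable by DNF with $m^{\delta(k-1)}$ terms.

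## 1 Introduction

This paper studies the cost of finding *most fitting hypotheses* among the unions of tree pattern languages. A tree pattern is a term built from function symbols and variables, and its language is the set of its ground instances. A *cover* of a finite set $S$ of ground trees is a set of patterns whose languages together contain $S$. Among the covers with at most $k$ patterns, a most fitting one generates the fewest trees of size up to a given bound $\ell$.

Let $s$ be the largest size of a tree in $S$, let $\ell\geq s$, and let $N_\ell$ be the number of ground trees of size at most $\ell$. The pattern consisting of one variable covers every sample, at the price of all $N_\ell$ trees. We prove the following for every fixed $k\ge2$, every $\varepsilon>0$, and every alphabet with a function of arity at least 2.

1. Suppose that $k$ patterns cover $S$ with at most $N_\ell^{\varepsilon}$ trees. It is NP-hard to find a cover with fewer than $N_\ell^{1-\varepsilon}$ trees, even if $s^{\delta(k-1)}$ patterns may be used. The constant $\delta>0$ is absolute (Theorem 11).
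2. With $(2s)^{k-1}\ln|S|+1$ patterns, one can cover $S$ in polynomial time so that no pattern generates more trees than the best cover by $k$ patterns (Theorem 5).

Thus, as the number of patterns passes $s^{\Theta(k)}$, the achievable approximation ratio drops from $N_\ell^{1-o(1)}$, which is nearly that of the trivial hypothesis, to a polynomial in $s$.

The problem comes from inference from positive data, where no negative example is available to refute a hypothesis that is too general. One remedy is to choose a cover that is minimal under inclusion. Arimura, Shinohara and Otsuki [4] find such a cover in polynomial time when $k$ is fixed and smaller than the alphabet size. Ng and Shinohara proposed to count elements instead, and showed that this also leads to identification in the limit [12]. For tree patterns they then found values of $\ell$ at which every most fitting cover is minimal under inclusion [13]. They left open whether these covers can be computed efficiently, and suggested that efficient counting would help. Statement 1 answers the question negatively, at their values of $\ell$ among others.

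The reason is that counting can imitate negative examples. A pattern in which every variable is repeated many times has few instances, while a single unrepeated variable gives it very many. We construct samples in which an unrepeated variable appears whenever a forbidden combination of examples is generalized.

To reach $s^{\Omega(k)}$ patterns we also need a new hardness result for learning with negative examples. Pitt and Valiant [14] showed that $k$-term DNF is hard to learn by $k$-term DNF. Khot and Saket [10] showed that 2-term DNF is hard to learn, even weakly, with any constant number of terms. Alekhnovich et al. [2] excluded hypotheses of polynomial size when $k$ grows with the number $m$ of variables. For fixed $k$, the earlier lower bounds known to us are subpolynomial in $m$, whereas $m^{O(k)}$ terms suffice by Blum and Singh [5]. We obtain the lower bound $m^{\Omega(k)}$ (Corollary 1).

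The reduction starts from the low-error PCP theorem of Dinur et al. [6] and uses several known ideas. Testing many projections of labels against a random set of labels follows [10]. Decoding short lists of values is as in [7], and amplification by expander walks is as in [1, 3].

Section 2 gives the definitions and basic facts. Section 3 presents the algorithm. Section 4 proves a hardness result for a covering problem on sets, and Section 5 transfers it to the most fitting hypotheses.

## 2 Preliminaries

We write $|A|$ for the cardinality of a set $A$ and $[k]$ for $\{1,\dots,k\}$. The alphabet $\Sigma$ is a fixed finite set of function symbols, each with an arity. We assume that it contains a constant $a$ and a function $f$ of arity $\alpha\ge2$.

### 2.1 Tree patterns and their languages

A *tree pattern* is a term over $\Sigma$ and a countable set of variables. A pattern without variables is a *ground tree*. The *size* $\|p\|$ is the number of nodes of $p$, and $\mathrm{var}(p)$ is the number of its distinct variables. We write $p'\preceq p$ if $p'=p\theta$ for a substitution $\theta$, and $p'\prec p$ if moreover $p\not\preceq p'$. The language $L(p)$ is the set of ground trees $t\preceq p$, and $p$ *matches* these trees. For a set $P$ of patterns, $L(P)=\bigcup_{p\in P}L(p)$.

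Every finite non-empty set $T$ of ground trees has a *least general generalization* $\mathrm{lgg}(T)$, computable in polynomial time, such that
$$T\subseteq L(p)\iff \mathrm{lgg}(T)\preceq p$$
for all $p$ [15, 16]. It is obtained by descending from the root, keeping the symbols on which all trees of $T$ agree, and placing a variable at each first position of disagreement. Two such positions receive the same variable exactly when, in each tree of $T$, the subtrees at these positions are equal.

An *elementary refinement* of $p$ is obtained in one of two ways: by identifying two distinct variables of $p$, or by replacing a variable of $p$ throughout with a symbol of $\Sigma$ applied to distinct new variables. The symbol may be a constant. Let $\mathrm{rk}(p)=\|p\|-\mathrm{var}(p)\geq 0$. The next fact goes back to Reynolds [16].

**Lemma 1** *Every elementary refinement $r$ of $p$ satisfies $r\prec p$. If $p'\prec p$, then $\mathrm{rk}(p')>\mathrm{rk}(p)$, and $p'\preceq r$ for some elementary refinement $r$ of $p$.*

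*Proof.* Let the variable $x$ occur $m_x\ge1$ times in $p$. Then
$$\mathrm{rk}(p\theta)-\mathrm{rk}(p)=\sum_x m_x(\|x\theta\|-1)+\mathrm{var}(p)-\mathrm{var}(p\theta)\ \ge\ \sum_x\|x\theta\|-\mathrm{var}(p\theta).$$
The right side is non-negative, and it is positive unless the $x\theta$ are distinct variables. This proves the first two claims. If the $x\theta$ are not distinct variables, then one of them has a function symbol at its root, or two of them are equal. In either case $\theta$ factors through an elementary refinement. ∎

### 2.2 The FC notion of minimality

Let $\#_\ell(P)$ be the number of trees of size at most $\ell$ in $L(P)$, and write $\#_\ell(p)$ for $\#_\ell(\{p\})$. Thus $N_\ell=\#_\ell(x)$ for a variable $x$. A *sample* is a finite non-empty set $S$ of ground trees, and $s$ always denotes $\max\{\|t\|\mid t\in S\}$.

**Definition 1 ([12, 13])** *The problem **FC** is to find, given a sample $S$ and numbers $k$ and $\ell$, a set $P$ of at most $k$ patterns with $S\subseteq L(P)$ that minimizes $\#_\ell(P)$. We denote the minimum by $\mathrm{opt}_{k,\ell}(S)$.*

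In [13] every pattern of $P$ is required to match an element of $S$, which does not change the minimum. We regard $k$ as fixed and $\ell$ as given in unary. The values of $\ell$ in Theorems 7 and 11 of [13] lie between $s$ and a polynomial in $s$.

We abbreviate $f(t,t',a,\dots,a)$ to $\langle t,t'\rangle$. Its size is $\|t\|+\|t'\|+\alpha-1$.

**Lemma 2** *There is $\gamma>0$, depending on $\Sigma$, such that $\log N_\ell=(\gamma+o(1))\ell$.*

*Proof.* Pairing trees gives $N_{i+j+\alpha-1}\ge N_iN_j$. So the sequence $\log N_{i-\alpha+1}$, $i\ge\alpha$, is superadditive, and $(\log N_\ell)/\ell$ has a limit by Fekete's lemma. The limit is positive because $N_{\alpha+1}\ge2$. It is finite because a tree is determined by its symbols in preorder, so that $N_\ell\le(|\Sigma|+1)^\ell$. ∎

**Lemma 3** *The number $\#_\ell(p)$ is computable in time polynomial in $\|p\|$ and $\ell$.*

*Proof.* Let $G(X)=\sum_t X^{\|t\|}$, summed over the ground trees. Its coefficients are computed successively from $G=X\sum_{g\in\Sigma}G^{\mathrm{arity}(g)}$. Suppose that $p$ has $m_0$ function nodes and that its variables occur $m_1,\dots,m_j$ times. Different substitutions for these variables give different instances. Hence $\#_\ell(p)$ is the sum of the coefficients of $X^{m_0}\prod_{i=1}^jG(X^{m_i})$ up to degree $\ell$. All these numbers have polynomially many bits. ∎

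## 3 Covers with polynomially many tree patterns

We first look for one pattern that lies below a pattern of an unknown optimal cover and matches many examples. The idea is to refine the least general generalization as long as few examples are lost. When this is no longer possible, every refinement excludes many examples. Either we are done, or one of the excluded sets can be covered with one pattern fewer.

In the following procedure $T$ is a non-empty subset of $S$.

$\mathit{candidates}(T,j)$

1. If $j=1$, output $\mathrm{lgg}(T)$ and return.
2. Let $T'=T$. While some elementary refinement $r$ of $\mathrm{lgg}(T')$ has $|T'-L(r)|\le |T|/(2s)$, replace $T'$ with $T'\cap L(r)$.
3. Output $g=\mathrm{lgg}(T')$.
4. For each elementary refinement $r$ of $g$, call $\mathit{candidates}(T'-L(r),\,j-1)$.

**Lemma 4** *For fixed $j$ the procedure runs in polynomial time. If $T\subseteq L(p_1)\cup\dots\cup L(p_j)$, then some output $p$ satisfies $p\preceq p_i$ for some $i$ and matches at least $|T|/(2s)^{j-1}$ trees of $T$.*

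*Proof.* During the first $s$ passes of step 2 we have $|T'|\ge|T|/2$, and each pass increases $\mathrm{rk}(\mathrm{lgg}(T'))$ by Lemma 1. Since $\|\mathrm{lgg}(T')\|\le s$, rank $s$ means that the pattern is ground and has no refinement. So the loop ends after at most $s$ passes, with $|T'|\ge|T|/2$. Step 4 makes at most $s^2+s|\Sigma|$ calls, each on a set of more than $|T|/(2s)$ trees. The time bound follows.

We prove the second claim by induction on $j$. The case $j=1$ is the defining property of lgg. Let $j>1$, and number the patterns so that $L(p_j)$ meets $T'$. If $T'\subseteq L(p_j)$, then $g$ is the required output.

Otherwise let $g'=\mathrm{lgg}(T'\cap L(p_j))$. We have $g'\preceq g$ and $g'\preceq p_j$, but $g\not\preceq p_j$. Hence $g'\prec g$, and $g'\preceq r$ for an elementary refinement $r$ of $g$. The set $T'-L(r)$ is disjoint from $L(p_j)$, so $p_1,\dots,p_{j-1}$ cover it. It has more than $|T|/(2s)$ elements, and the induction hypothesis applies to the corresponding call. ∎

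**Theorem 5** *For each fixed $k$, a polynomial time algorithm finds, given $S$ and $\ell$, a cover $P$ of $S$ such that*
$$|P|\le(2s)^{k-1}\ln|S|+1\qquad\text{and}\qquad \#_\ell(p)\le\mathrm{opt}_{k,\ell}(S)\ \text{ for all }p\in P.$$
*In particular, $|P|=O(s^k)$ and $\#_\ell(P)=O(s^k)\cdot\mathrm{opt}_{k,\ell}(S)$.*

*Proof.* Start with $T=S$. Among the outputs of $\mathit{candidates}(T,k)$ that match at least $|T|/(2s)^{k-1}$ trees of $T$, choose a pattern $p$ with least $\#_\ell(p)$, using Lemma 3. Add $p$ to $P$, remove its instances from $T$, and repeat until $T$ is empty.

An optimal cover of $S$ covers every such $T$. So by Lemma 4 the pattern $p$ exists and has $\#_\ell(p)\le\mathrm{opt}_{k,\ell}(S)$. After $i$ rounds at most $|S|\exp(-i/(2s)^{k-1})$ trees remain, which gives the bound on $|P|$. Finally, $\ln|S|\le\ln N_s=O(s)$. ∎

## 4 Covers by free sets

We now show that a factor $s^{\Omega(k)}$ in Lemma 4 cannot be avoided. This section contains the combinatorial part of the argument, which does not involve trees.

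**Definition 2** *An* obstacle system *consists of a finite set $E$ and a finite non-empty family of* groups. *Each group is a list, possibly empty, of subsets of $E$ called* obstacles. *A set $C\subseteq E$ is* free *if every group has an obstacle disjoint from $C$. The* width *of the system is the number of groups plus the total length of the lists.*

The elements of $E$ will become the examples, and the width will govern their size. It is therefore essential that the exponent in our bound on the width does not depend on $k$.

We use three published results.

**Theorem 6 ([6])** *There is a constant $D$ for which the following problem is NP-hard. The input is a system of $n$ quadratic equations over a field with $q=2^{\Theta(\sqrt{\log n})}$ elements, each depending on at most $D$ variables. One must distinguish systems that have a solution from systems in which every assignment satisfies at most a fraction $2/q$ of the equations.*

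**Theorem 7 ([1, 8]; see [9])** *Consider a regular graph whose normalized adjacency matrix has all eigenvalues but the first at most $\mu$ in absolute value. A random walk of $\tau$ steps from a uniformly chosen vertex stays inside a given vertex set of density $\rho$ with probability at most $(\rho+\mu)^\tau$. For every $n$ there is an explicit 8-regular graph on $n^2$ vertices with $\mu\le5\sqrt2/8$.*

**Theorem 8 ([11])** *Given $R$, $K$ and $\eta>0$, one can construct in time polynomial in $R$, $2^K$ and $1/\eta$ a list of strings in $\{0,1\}^R$ such that any $K$ coordinates of a random member are within statistical distance $\eta$ of uniform.*

Systems with a bounded number of equations can be solved directly. We may therefore assume throughout that $n$ is sufficiently large in terms of $k$, and later also of $\Sigma$ and $\varepsilon$.

**Theorem 9** *There is an absolute constant $c\ge1$ with the following property. For each fixed $k\ge2$, a polynomial time reduction maps an instance of Theorem 6 with $n$ equations to an obstacle system of width at most $kn^c$, with $|E|\ge n^{k-1}$, such that:*

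*(i) if the equations have a solution, then $E$ is a union of $k$ free sets;*

*(ii) if every assignment satisfies at most a fraction $2/q$ of them, then every free set has at most $(3/n)^{k-1}|E|$ elements.*

*Proof.* We construct the system in three steps.

*Blocks.* Take the graph of Theorem 7 on $n^2$ vertices, and attach one equation to each vertex so that every equation is used $n$ times. Raise the graph to a power $O(\log q)$, so that $\mu\le q^{-1/2}$ and the degree is $q^{O(1)}$. Let $\tau=\lceil4\log n/\log q\rceil$, and note that $q^{\tau}\le n^5$. A *block* is a walk of $\tau$ steps in this graph, and its equations are those attached to its vertices. The set $V$ of blocks satisfies $n^2\le|V|\le n^{O(1)}$. Since $(2q^{-1/2})^\tau\le q^{-\tau/4}\le1/n$, Theorem 7 gives:

- (A) If a set $\Psi$ contains at most a fraction $q^{-1/2}$ of the equations, then at most a fraction $1/n$ of the blocks have all their equations in $\Psi$.

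Let $U=V^{D+1}$. A *label* of a block, or of a tuple $u\in U$ of blocks, is an assignment to the variables of its equations that satisfies all these equations. If the block $v$ occurs in $u$, then a label $\lambda$ of $u$ restricts to a label $\lambda|_v$ of $v$. A block or tuple has at most $q^{D(D+1)(\tau+1)}=n^{O(1)}$ labels, and they can be listed in polynomial time. Nothing so far depends on $k$.

*Hash functions.* Number the labels of each block by distinct elements of $[R]$, where $R=n^{O(1)}$, and identify labels with their numbers. Let $b=\lceil\log_2k\rceil$, regard $[k]$ as a subset of $\{0,1\}^b$, and let $K=\lceil2^b\ln n\rceil$. Apply Theorem 8 with parameters $Rb$, $Kb$ and $1/n$. This gives, in time polynomial in $n$, a list $H$ of functions $[R]\to\{0,1\}^b$. As $(1-2^{-b})^K\le1/n$, we have:

- (B) For any $K$ distinct labels of a block and any $j\in[k]$, at most a fraction $2/n$ of the functions in $H$ map none of these labels to $j$.

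*The system.* Let $E=(V\times H)^{k-1}$, where repeated members of $H$ count as different. Write its elements as
$$e=((v_1,h_1),\dots,(v_{k-1},h_{k-1})).$$
There is one group for each $u\in U$. For each label $\lambda$ of $u$ and each $j\in[k]$, this group has the obstacle
$$O(u,\lambda,j)=\{e\in E\mid \text{for some } i,\ v_i \text{ occurs in } u \text{ and } h_i(\lambda|_{v_i})=j\}.$$
The width is at most $kn^c$ for an absolute constant $c$. Also $|E|\ge n^{k-1}$, and for fixed $k$ the construction takes polynomial time.

To prove (i), let $A$ be a solution, and for $j\in[k]$ put
$$C_j=\{e\in E\mid h_i(A|_{v_i})\ne j\text{ for all } i\in[k-1]\}.$$
The $k-1$ values $h_i(A|_{v_i})$ omit some $j\in[k]$, so $E=C_1\cup\dots\cup C_k$. For every $u$, the set $C_j$ is disjoint from $O(u,A|_u,j)$. Hence $C_j$ is free.

To prove (ii), let $C$ be free. For each $u\in U$ choose an obstacle $O(u,\lambda_u,j_u)$ disjoint from $C$. For a block $v$ define the non-empty set
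$$\Lambda(v)=\{\lambda_u|_v\mid u\in U,\ v\text{ occurs in }u\},$$
and call $v$ *short* if $|\Lambda(v)|<kK$.

We claim that at most a fraction $1/n$ of the blocks are short. Let $\Psi$ be the set of equations that belong to short blocks. For each variable $x$ of these equations, fix a short block $v_x$ in which $x$ occurs. Let $I(x)$ be the set of values given to $x$ by the labels in $\Lambda(v_x)$. Then $1\le|I(x)|<kK$.

Consider an equation $\psi\in\Psi$, say in the short block $v$, with variables $x_1,\dots,x_d$, where $d\le D$. Form the tuple
$$u=(v,v_{x_1},\dots,v_{x_d},v,\dots,v)\in U.$$
The label $\lambda_u$ satisfies $\psi$. Its restriction to $v_{x_i}$ lies in $\Lambda(v_{x_i})$, so $\lambda_u(x_i)\in I(x_i)$ for every $i$.

Now give each variable $x$ of $\Psi$ an independent uniform value from $I(x)$, and give arbitrary values to the other variables. By the preceding paragraph, each equation of $\Psi$ is satisfied with probability at least $(kK)^{-D}$. Therefore
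$$|\Psi|/n\le 2(kK)^D/q\le q^{-1/2},$$
where the last inequality holds because $kK=O(\log n)$ and $q=2^{\Theta(\sqrt{\log n})}$. The claim follows from (A).

Say that a pair $(v,h)\in V\times H$ *passes* if $h(\lambda_u|_v)\ne j_u$ for every $u$ in which $v$ occurs. Suppose that $v$ is not short, and choose for each label in $\Lambda(v)$ one tuple $u$ that produces it. At least $K$ of these tuples have the same value $j_u$. By (B), the pair $(v,h)$ then passes for at most a fraction $2/n$ of the $h\in H$. Together with the claim, this shows that at most a fraction $3/n$ of all pairs pass.

An element of $C$ lies in none of the chosen obstacles, so all its $k-1$ pairs pass. Hence $|C|\le(3/n)^{k-1}|E|$. ∎

For the rest of the paper let $\delta=1/(4c+4)$. Obstacles can be expressed by negative examples, which gives the result on DNF.

**Corollary 1** *For each fixed $k\ge2$ it is NP-hard to distinguish sets of positive and negative examples in $\{0,1\}^m$ that are consistent with a monotone $k$-term DNF from those consistent with no DNF of at most $m^{\delta(k-1)}$ terms. Unless NP = RP, $k$-term DNF is not PAC learnable in polynomial time by DNF with $\max\{k,m^{\delta(k-1)}\}$ terms.*

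*Proof.* Use one Boolean variable for each obstacle of each group, so that $m\le kn^c$. For $e\in E$, the positive example $y_e$ has value 1 at the obstacle $O$ exactly when $e\notin O$. For each $e$ and each group $u$, the negative example $y_{e,u}$ is $y_e$ with all variables of group $u$ set to 0.

Given a free set $C$, choose from each group an obstacle disjoint from $C$. The conjunction of these variables accepts $y_e$ for all $e\in C$ and rejects every negative example. So case (i) gives a consistent monotone $k$-term DNF.

Conversely, a term that accepts $y_e$ and rejects $y_{e,u}$ contains an unnegated variable of group $u$. Thus, if a term of a consistent DNF accepts any positive example, the set of all $e$ for which it accepts $y_e$ is free. In case (ii) the DNF then needs at least $(n/3)^{k-1}>m^{\delta(k-1)}$ terms.

For the last statement, run the learner on the uniform distribution over the examples, with error less than the reciprocal of their number, and test its output for consistency, as in [14]. ∎

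## 5 Most fitting covers with fewer tree patterns

It remains to express obstacles by positive examples alone. We use the effect of repeated variables on the count.

**Example 1** *Let $f$ have arity 2. The pattern $f(x,x)$ has $N_{\lfloor(\ell-1)/2\rfloor}=N_\ell^{1/2+o(1)}$ instances of size up to $\ell$. The pattern $f(f(x,x),y)$ has at least $N_{\ell-4}=N_\ell^{1-o(1)}$, because $y$ occurs only once.*

Take an obstacle system produced by Theorem 9, and number its groups $1,\dots,|U|$. Identify $E$ with a set of binary strings of a common length $\beta\ge1$, where $\beta=O(\log n)$. For a binary string $e$ and a pattern $z$, define $e\circ z$ by
$$\epsilon\circ z=z,\qquad (0e)\circ z=\langle e\circ z,\,a\rangle,\qquad (1e)\circ z=\langle a,\,e\circ z\rangle,$$
where $\epsilon$ is the empty string. Then $\|e\circ z\|=\alpha|e|+\|z\|$, and the map $z\mapsto e\circ z$ is injective. For $0\le u\le|U|$ let
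$$z_u=0^{\,n\beta+u}\circ a.$$
These ground trees are distinct, have root symbol $f$, and have size at least $\alpha n\beta$.

We form a table with one row for each $e\in E$ and the following columns.

- Each group $u$ has one *key column*, whose entry is $z_u$ in every row.
- Each obstacle $O$ of group $u$ has $n$ identical columns. Their entry in row $e$ is $z_u$ if $e\notin O$, and $z_0$ if $e\in O$.

Let $w$ be the number of columns, and let $z(e,i)$ be the entry in row $e$ and column $i$. Write $\mathrm{list}(t_1,\dots,t_w)$ for $\langle t_1,\langle t_2,\dots\langle t_w,a\rangle\dots\rangle\rangle$. The sample is $S=\{t_e\mid e\in E\}$, where
$$t_e=\mathrm{list}\bigl(e\circ z(e,1),\ \dots,\ e\circ z(e,w)\bigr).$$
The trees $t_e$ are distinct, and $S$ is computable in polynomial time. Since $w\le kn^{c+1}$ and $s=O(w(n\beta+|U|))$, for large $n$ we have
$$w\alpha n\beta\ \le\ s\ \le\ n^{2c+2}.\tag{1}$$

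Let $C\subseteq E$ have at least two elements, and let $\pi$ be their longest common prefix. Then $C$ splits into two non-empty sets $C^0$ and $C^1$ according to the bit that follows $\pi$. Put $p_C=\mathrm{lgg}(\{t_e\mid e\in C\})$.

**Lemma 10** *Let $C\subseteq E$ and $|C|\ge2$.*

*(a) $\|p_C\|\le3s/n$.*

*(b) If $C$ is free, then every variable of $p_C$ occurs at least $n$ times.*

*(c) If $C^0$ or $C^1$ is not free, then some variable of $p_C$ occurs exactly once.*

*Proof.* The $i$-th item of $t_e$ is $\pi\circ\langle e'\circ z(e,i),\,a\rangle$ when $e=\pi0e'$, and $\pi\circ\langle a,\,e'\circ z(e,i)\rangle$ when $e=\pi1e'$. The root symbol of $e'\circ z(e,i)$ is $f$, which differs from $a$. By the description of lgg in Section 2.1,
$$p_C=\mathrm{list}\bigl(\pi\circ\langle x_1,y_1\rangle,\ \dots,\ \pi\circ\langle x_w,y_w\rangle\bigr),$$
where the variables coincide as follows:

- $x_i=x_j$ exactly when columns $i$ and $j$ agree on all rows in $C^0$;
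- $y_i=y_j$ exactly when columns $i$ and $j$ agree on all rows in $C^1$;
- no $x_i$ equals any $y_j$.

As $|\pi|<\beta$, the size of $p_C$ is at most $w\alpha(\beta+1)+1\le3w\alpha\beta$. With (1) this proves (a).

For (b), the variables of an obstacle column occur at least $n$ times, because the column has $n$ copies. If $C$ is free, then each group has an obstacle disjoint from $C$. The $n$ columns of that obstacle agree with the key column of the group on all rows in $C$. So the variables of the key columns also occur at least $n$ times.

For (c), suppose that $C^0$ is not free; the other case is symmetric. Then there is a group $u$ all of whose obstacles meet $C^0$. Let $i$ be its key column. A column of an obstacle $O$ of this group has the entry $z_0\ne z_u$ in any row of $O\cap C^0$. A column of another group never has the entry $z_u$. Thus column $i$ differs on $C^0$ from every other column, and $x_i$ occurs once. ∎

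We can now prove the main theorem.

**Theorem 11** *There is an absolute constant $\delta>0$ with the following property. Let $\Sigma$ contain a constant and a function of arity at least 2, and let $k\ge2$ and $\varepsilon>0$. It is NP-hard to distinguish the following two cases for a sample $S$ whose largest tree has size $s$.*

*(i) Some cover $P$ of $S$ with at most $k$ patterns has $\#_\ell(P)\le N_\ell^{\varepsilon}$ for all $\ell\ge s$.*

*(ii) Every pattern $p$ that matches at least a fraction $s^{-\delta(k-1)}$ of $S$ has $\#_\ell(p)\ge N_\ell^{1-\varepsilon}$ for all $\ell\ge s$. In particular, the same lower bound holds for every cover of $S$ with at most $s^{\delta(k-1)}$ patterns.*

*Proof.* We show that the sample constructed above satisfies (i) or (ii) in the corresponding case of Theorem 9. Let $\ell\ge s$, and note that $s\ge n$ by (1).

Suppose that $E$ is a union of $k$ free sets. Discard the empty ones, use the ground pattern $t_e$ for a free set $\{e\}$, and use $p_C$ for each larger free set $C$. These patterns form a cover $P$ of $S$.

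By Lemma 10(b), in an instance of $p_C$ of size at most $\ell$, the trees substituted for the distinct variables have total size at most $\ell/n$. Writing these trees one after another in preorder gives a string over $\Sigma$ of length at most $\ell/n$, and this string determines the instance. Hence
$$\#_\ell(P)\le k(|\Sigma|+1)^{\ell/n}.$$
For large $n$, Lemma 2 shows that this is at most $N_\ell^\varepsilon$ for all $\ell\ge n$.

Suppose now that every free set has at most $(3/n)^{k-1}|E|$ elements. Let $p$ match at least a fraction $s^{-\delta(k-1)}$ of $S$, and let $C=\{e\mid t_e\in L(p)\}$. By (1) we have $s^\delta\le\sqrt n$. So for $n>36$,
$$|C|\ \ge\ n^{-(k-1)/2}|E|\ >\ 2(3/n)^{k-1}|E|\ \ge\ 2.$$
The larger of $C^0$ and $C^1$ is therefore not free. By Lemma 10(c), some variable of $p_C$ occurs exactly once.

Substitute any ground tree of size at most $(1-3/n)\ell$ for this variable, and $a$ for all the others. By Lemma 10(a) the resulting trees have size at most $\ell$. They are distinct, and they lie in $L(p)$ because $p_C\preceq p$. Hence
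$$\#_\ell(p)\ge N_{\lfloor(1-3/n)\ell\rfloor}.$$
For large $n$, Lemma 2 shows that this is at least $N_\ell^{1-\varepsilon}$ for all $\ell\ge n$. ∎

**Corollary 2** *Let $k\ge2$ and $0<\varepsilon<1$. Let $\ell=\ell(S)\ge s$ be polynomially bounded and computable in polynomial time. Unless P = NP, no polynomial time algorithm finds, for every sample $S$, a cover $P$ with*
$$|P|\le\max\{k,\,s^{\delta(k-1)}\}\qquad\text{and}\qquad\#_\ell(P)\le N_\ell^{1-\varepsilon}\cdot\mathrm{opt}_{k,\ell}(S).$$
*In particular, **FC** is NP-hard for every fixed $k\ge2$ at the values of $\ell$ given in [13].*

*Proof.* We may take $\varepsilon$ rational. Run the algorithm on a sample from Theorem 11 with parameter $\varepsilon/3$, where $n$ is so large that $s^{\delta(k-1)}\geq k$. In case (i), every output pattern $p$ has $\#_\ell(p)\le N_\ell^{1-2\varepsilon/3}$. In case (ii), some output pattern has $\#_\ell(p)\ge N_\ell^{1-\varepsilon/3}$. By Lemma 3 we can tell in polynomial time which of these holds. ∎

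The learner `infer` of [12, 13] solves **FC** with $\ell$ equal to the length of its input sequence. We can present a sample, with repetitions, until this length is at least $s$. So for $k\geq2$ that learner has no polynomial time implementation unless P = NP.

The assumption on the arities is necessary. If all arities are at most 1, a tree of size at most $s$ has at most $s+1$ generalizations up to renaming, and any two pattern languages are nested or disjoint. For fixed $k$, exhaustive search with Lemma 3 then solves **FC** in polynomial time.

## 6 Conclusions

For a fixed $k\geq2$ smaller than the alphabet size, a cover that is minimal under inclusion can be found in polynomial time [4]. A most fitting cover cannot unless P = NP, and it is hard even to improve substantially on the hypothesis consisting of a single variable. This remains so with $s^{\delta(k-1)}$ patterns, while $O(s^{k-1}\log|S|)$ patterns bring the count within a polynomial factor of the optimum.

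The exponent is thus determined up to a constant factor, and its exact value is open. We also do not know whether the polynomial factor in Theorem 5 can be removed, or whether a comparable number of patterns is needed when no variable may be repeated.
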